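# WHY DOES THE STEIN STEP WORK? ONE COMPLETED SQUARE FOR THE ORACLE INEQUALITY AND DOMINANCE IN PREDICT-THEN-OPTIMIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A least-squares fit and a decision-focused fit of a cost model can be combined by a James-Stein weight. The main theorem of Anonymous (2026) says that this combination has nearly the risk of the best fixed one and, under a trace condition, less risk than the decision-focused fit. Its proof whitens the problem and treats the two claims by separate case analyses. We derive both from one inequality, which compares the rule with a constant weight and is proved by completing a square. The best constant weight gives the oracle inequality, and the weight zero gives dominance, each with the original constants. The proof inverts no matrix, needs no tail bound and uses no lemma of that paper. A short addition shows that the constant four is optimal in both claims. The guarantees concern, as before, the risk of a local limit experiment.

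## 1 INTRODUCTION

A planner who predicts costs and then optimizes has two natural estimators. The two-stage fit uses least squares and may aim at the wrong target. The decision-focused fit aims at the target set by its decision loss and may be noisier. Anonymous (2026), *the source* below, shrinks the second toward the first by a weight that falls as the gap between them grows.

The guarantee for this rule is the source's Theorem 2, stated in full as its Theorem S3. One half bounds the excess risk over the best point on the path between the fits. The other gives strict improvement on the decision-focused fit. The setting is more general than the usual one for Stein shrinkage: the fits are correlated, neither need be efficient, their cross-covariance need not be symmetric, and the statistic in the weight has a floor.

This generality costs little once two choices are made. We work in the coordinates of the loss, where a single matrix carries the dependence between the fits. We also merge the floor and the clip of the rule into one denominator, so that the weight times this denominator is constant. The risk difference from a constant weight is then at most a Stein correction minus a square. The oracle inequality discards the square, and dominance evaluates it.

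**Contributions.** (1) One comparison inequality that yields both halves of the theorem at full strength (Section 3; the complete proof is Appendices A.1 to A.3). (2) A proof that the constant four is exact for the risk itself, in every limit experiment (Section 4.1). (3) A formula for the eigenvalue constant that involves no inverse (Section 3.1).

## 2 SETTING

We work on the identified coordinates $\mathbb R^r$ of the source and drop its subscript $W$ from scalars. For a square matrix $M$, write $M_s=(M+M^\top)/2$.

**The two fits.** Let $\hat\theta_E$ be the two-stage fit, $\hat\theta_I$ the smoothed decision-focused fit, $\theta_n^*$ the target of the latter, and $\hat\Delta=\hat\theta_I-\hat\theta_E$. A matrix $W\succeq0$ weights the errors. Of the source's hypothesis, Assumption L-S, we need only the following part.

**Assumption L.** *For a centred Gaussian pair $(Z_E,Z_I)$ with covariance blocks $V_{EE},V_{EI},V_{IE},V_{II}$,*

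$$\sqrt n\,(\hat\theta_I-\theta_n^*,\ \hat\Delta)\to_d(Z_I,G),\qquad G=\delta+Z_I-Z_E,\qquad V_\Delta:=\operatorname{Cov}(G)\succ0 .$$

The local alternative $\delta$ ranges over $\mathbb R^r$ with the covariances held fixed. Put

$$C=\operatorname{Cov}(Z_I,G)=V_{II}-V_{IE},\qquad \kappa=\operatorname{tr}(WC),\qquad \tau=\operatorname{tr}(WV_\Delta),\qquad \bar\tau=\max(\tau,\kappa).$$

As in the source, we assume $\kappa>0$. The *Hausman case* is $V_{IE}=V_{EE}$, in which $C=V_\Delta$.

**The rule.** With $\hat q=(n\hat\Delta^\top W\hat\Delta-\tau)_+$, the estimator is $\hat\theta_{\rm SURE}=\hat\theta_E+\hat\lambda\hat\Delta$, where

$$\hat\lambda=\operatorname{clip}\Big(\frac{\hat q+\operatorname{tr}(WV_{EE})-\operatorname{tr}(WV_{EI})}{\hat q+\tau},\,0,\,1\Big).$$

The numerator equals $\hat q+\tau-\kappa$, so $1-\hat\lambda=\kappa/\max(n\hat\Delta^\top W\hat\Delta,\bar\tau)$. By continuous mapping, $\sqrt n(\hat\theta_{\rm SURE}-\theta_n^*)\to_d Z_I-wG$, with

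$$T=G^\top WG,\qquad S=\max(T,\bar\tau),\qquad w=\kappa/S. \tag{1}$$

By Slutsky's lemma, the limit is the same when consistent estimates replace the matrices in the rule.

**The risk.** The source defines asymptotic risk as the risk of the limit law. For a weight $u$, constant or random, this is

$$R(u)=\mathbb E\big[(Z_I-uG)^\top W(Z_I-uG)\big].$$

The rule has risk $R(w)$, the decision-focused fit $R(0)$ and the two-stage fit $R(1)$. The source's path risk $\rho_W(\lambda)$ is $R(1-\lambda)$.

## 3 THE METHOD

### 3.1 THE COORDINATES OF THE LOSS

Let

$$X=W^{1/2}G,\qquad Y=W^{1/2}Z_I,\qquad m=\mathbb EX,\qquad K=\operatorname{Cov}(Y,X)=W^{1/2}CW^{1/2}.$$

Then $T=|X|^2$, $R(u)=\mathbb E|Y-uX|^2$ and $\operatorname{tr}K=\kappa$. Also $|m|^2=\delta^\top W\delta$ and $\mathbb E|X-m|^2=\tau$. Define

$$\nu=\lambda_{\max}(K_s),\qquad J=\mathbb E\big[\mathbf 1\{T>\bar\tau\}/T\big].$$

Thus $X^\top KX\le\nu T$, and $\nu>0$ because $K_s$ has positive trace.

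**The source's notation.** This paragraph only matches the two statements. The source sets $A=V_\Delta^{1/2}WCV_\Delta^{-1/2}$, assumes $B=V_\Delta^{1/2}WV_\Delta^{1/2}\succ0$ and defines $\nu_W=\sup_{y\ne0}y^\top ABy/y^\top By$. The invertible substitution $x=W^{1/2}V_\Delta^{1/2}y$ turns this quotient into $x^\top Kx/|x|^2$, so $\nu_W=\nu$. The source indexes alternatives by $\mu=V_\Delta^{-1/2}\delta$, so $|m|^2\ge\lambda_{\min}(B)|\mu|^2$.

The one Gaussian identity we need is that of Stein (1981). We include its proof in the form used.

**Lemma 1** (Stein's identity, proved in Appendix A.1)**.** *Let $h:[0,\infty)\to\mathbb R$ be continuous, and $C^1$ outside a finite set, with $h$ and $h'$ bounded. Then*

$$\mathbb E[h(T)\,X^\top Y]=\kappa\,\mathbb E[h(T)]+2\,\mathbb E[h'(T)\,X^\top KX].$$

In words: against a weight that depends on $T$, the unobserved product $X^\top Y$ acts as its mean $\kappa$, up to a correction for the slope of the weight.

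### 3.2 THE SQUARE

Since $\kappa=wS$, every number $v$ satisfies

$$(w^2-v^2)S-2\kappa(w-v)=-S(w-v)^2. \tag{2}$$

**Lemma 2** (Comparison, proved in Appendix A.2)**.** *For every $\delta$ and every constant $v\in[0,\kappa/\bar\tau]$,*

$$R(w)-R(v)\ \le\ 4\kappa\nu J-\mathbb E\big[S(w-v)^2\big]. \tag{3}$$

In words: the rule pays at most $4\kappa\nu J$ for depending on the data, and it gains its weighted squared distance from the competitor.

### 3.3 THE THEOREM

**Theorem 1** (Theorem 2 of the source, proved in Appendix A.3)**.** *Under Assumption L with $\kappa>0$, the following hold for every $\delta$.*

*(a) Oracle inequality.*

$$R(w)-\min_{v\in[0,1]}R(v)\ \le\ 4\kappa\nu J\ \le\ 4\kappa\nu\,\min\Big\{\frac1{\bar\tau},\ \frac4{\delta^\top W\delta}\Big\},$$

*where $4/0=\infty$. The same bound therefore holds against the better endpoint, and it is $O(|\mu|^{-2})$ when $B\succ0$.*

*(b) Dominance.*

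$$R(w)-R(0)\ \le\ -\kappa(\kappa-4\nu)J-\frac{\kappa^2}{\bar\tau}\Pr(T\le\bar\tau).$$

*If $\kappa\ge4\nu$, the right side is strictly negative. In the Hausman case this condition is $\operatorname{tr}(WV_\Delta)/\lambda_{\max}(WV_\Delta)\ge4$.*

In words: part (a) is (3) at the best constant weight, and part (b) is (3) at zero. The bound in (b) is the source's inequality (24).

## 4 SHARPNESS AND COMPARISON

### 4.1 IS THE CONSTANT FOUR EXACT?

Yes, in both halves. The source calls four exact in the sense that its pointwise argument for dominance stops there. We show that dominance itself stops there.

**Proposition 1** (Exactness, proved in Appendix A.4)**.** *Under the hypotheses of Theorem 1, let $w_{a,b}=a/\max(T,b)$ with $a,b>0$.*

*(a) If $a\le2(\kappa-2\nu)$, then $R(w_{a,b})<R(0)$ for every $\delta$. Otherwise $R(w_{a,b})>R(0)$ for some $\delta$. In particular, $w=w_{\kappa,\bar\tau}$ dominates the decision-focused fit if and only if $\kappa\ge4\nu$.*

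*(b) Along a ray of alternatives, the ratio of $R(w)-\min_{v\in[0,1]}R(v)$ to $4\kappa\nu J$ tends to one.*

In words: whatever the covariances, neither the regime condition nor the factor in front of $J$ can be improved. Part (a) also gives dominance for the source's two variants when $\kappa>2\nu$. SURE-safe has $a=\min(\kappa,2\kappa-4\nu)$ and $b=\max(a,\tau)$, and JS-W has $a=b=\kappa-2\nu$.

### 4.2 WHAT HAS BECOME SIMPLER?

Two arguments have become one, and most of their preparation is gone (Table 1). Both proofs rest on Stein's identity.

Table 1: The steps of the two proofs.

| Step | Source (Appendices G.4 and G.5) | This paper |
|---|---|---|
| Reduction | Whitening, a Gaussian conditional mean, the matrices $A$, $B$, $AB$ and $B^{-1/2}AB^{1/2}$ | The cross-covariance $K$ |
| Stein's identity | Cited, after a global Lipschitz estimate through the condition number of $B$ | Proved by integration by parts in one variable |
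| Dominance | Bounds on three ranges of $T$ | (3) at $v=0$ |
| Oracle inequality | A second identity and a sign check in four cases | (3) at the best $v$ |
| Rate | An exponential tail bound for a noncentral quadratic form | The triangle inequality, with an explicit constant |

## 5 RELATED WORK

**The theorem this reproves.** The rule, Theorem 1 (apart from the explicit constant in the rate) and the range of constants in Proposition 1(a) are from Anonymous (2026). We know of no other proof that covers an arbitrary cross-covariance together with the floor.

**The nearest arguments.** Tibshirani & Rosset (2019, Theorem 1) bound the excess risk of a SURE-tuned estimator by its excess optimism, using that an expected minimum is at most the minimum expectation. For isotropic normal means they obtain the remainder $4\sigma^2$, and they prove dominance by a separate calculation in two cases. Our weight minimises $v^2T-2\kappa v$ over $[0,\kappa/\bar\tau]$, so Lemma 2 without its last term is their argument carried to the present setting. That weaker inequality cannot give dominance; keeping the square makes the separate calculation unnecessary. Keeping the curvature term at a minimiser is itself a standard device in least squares and convex optimization.

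Jing et al. (2026, Theorems 2.1 and 2.2) shrink one Gaussian sample mean toward a pooled mean, an instance of the Hausman case. Their bounds use the matrix that $K$ becomes there. For the SURE weight they state dominance and the uniform remainder $4\nu$ when $\kappa>4\nu$. Rosenman et al. (2020, Lemma 1) obtain the threshold four for an unclipped weight and independent estimators with diagonal covariances.

**Shrinkage.** Conditions that compare a trace with a largest eigenvalue go back to Bock (1975), and effective dimension four appears in Ben-Haim & Eldar (2007). Green & Strawderman (1991), Kim & White (2001) and Hansen (2016) shrink one estimator toward another. Donoho & Johnstone (1995) give an oracle inequality for the James-Stein rule. Examining the risk at distant means, as Proposition 1 does, is an idea as old as Stein (1956).

## 6 LIMITATIONS AND WHAT CHANGES IN PRACTICE

**What is proved.** Theorem 1, like the original, is a statement about weighted risk in the limit experiment, and Assumption L is part of the original hypothesis. The source's results on smoothing, on the consistency of its covariance estimates, on the test and on the transfer to regret are separate statements. We neither use nor reprove them.

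**What changes in practice.** The estimator is unchanged. The source computes $\nu_W$ through inverse square roots and reports sensitivity to an ill-conditioned $V_\Delta$. The formula $\nu=\lambda_{\max}(W^{1/2}C_sW^{1/2})$ avoids those inverses and applies as written when $W$ is singular. It does not remove the sampling error in estimates of $W$ and $C$.

## A PROOFS

### A.1 STEIN'S IDENTITY

*Proof of Lemma 1.* The pair $(X,Y)$ is Gaussian and $Y$ is centred. We may therefore write

$$X=m+\sum_k\xi_kp_k,\qquad Y=\sum_k\xi_kq_k,$$

with finitely many independent standard normal $\xi_k$ and fixed vectors $p_k,q_k$. Then $K=\sum_kq_kp_k^\top$.

As a function of $\xi_k$ alone, $T$ is a polynomial. So $h(T)\,q_k^\top X$ is continuous and piecewise $C^1$ in $\xi_k$, and it and its derivative grow at most polynomially. Integration by parts against the normal density gives

$$\mathbb E\big[\xi_k\,h(T)\,q_k^\top X\big]=\mathbb E\big[h(T)\,q_k^\top p_k+2h'(T)\,(X^\top q_k)(p_k^\top X)\big].$$

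Sum over $k$. □

### A.2 THE COMPARISON INEQUALITY

*Proof of Lemma 2.* Wherever $T\neq S$, we have $T<S$ and $w=\kappa/\bar\tau\ge v\ge0$. Hence, everywhere,

$$(w^2-v^2)T\le(w^2-v^2)S.$$

Apply Lemma 1 to $h(T)=w-v$, whose derivative is $-\kappa\mathbf 1\{T>\bar\tau\}/T^2$. Since $X^\top KX\le\nu T$,

$$\mathbb E[(w-v)X^\top Y]\ge\kappa\,\mathbb E[w-v]-2\kappa\nu J.$$

These two bounds and (2) give

$$\begin{aligned}
R(w)-R(v)&=\mathbb E\big[(w^2-v^2)T-2(w-v)X^\top Y\big]\\
&\le\mathbb E\big[(w^2-v^2)S-2\kappa(w-v)\big]+4\kappa\nu J\\
&=4\kappa\nu J-\mathbb E\big[S(w-v)^2\big].\qquad\square
\end{aligned}$$

### A.3 THE ORACLE INEQUALITY AND DOMINANCE

*Proof of Theorem 1.* (a) For constant $v$, $R(v)=R(0)-2\kappa v+v^2\,\mathbb ET$. Its minimiser on $[0,1]$ is $v^*=\kappa/\max(\mathbb ET,\kappa)$. Since $\mathbb ET=|m|^2+\tau\ge\tau$, we have $v^*\le\kappa/\bar\tau$. Take $v=v^*$ in (3) and discard the square to get the first inequality.

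For the second, $J\le\mathbb E[1/S]\le1/\bar\tau$. Also $|m|^2\le2T+2|X-m|^2$, so

$$|m|^2\,\mathbb E[1/S]\le2+2\tau/\bar\tau\le4. \tag{4}$$

(b) Take $v=0$ in (3). The square is

$$\mathbb E[Sw^2]=\kappa^2\,\mathbb E[1/S]=\kappa^2J+\frac{\kappa^2}{\bar\tau}\Pr(T\le\bar\tau),$$

which gives the bound. The probability is positive because $G$ has a positive density near the origin, so the inequality $R(w)<R(0)$ holds even at $\kappa=4\nu$. In the Hausman case, $K=W^{1/2}V_\Delta W^{1/2}$ is symmetric and has the eigenvalues of $WV_\Delta$. □

### A.4 EXACTNESS

*Proof of Proposition 1.* Put $S_b=\max(T,b)$. Lemma 1 with $h(T)=a/S_b$ gives

$$R(w_{a,b})-R(0)=a\,\mathbb E[F/S_b],\qquad F=\frac{aT}{S_b}-2\kappa+4\,\mathbf 1\{T>b\}\frac{X^\top KX}{T}. \tag{5}$$

(a) If $a\le2\kappa-4\nu$, then $F\le-4\nu\mathbf 1\{T\le b\}$. Since $\Pr(T\le b)>0$, the difference (5) is negative.

For the converse, let $e$ be a unit eigenvector of $K_s$ with eigenvalue $\nu$. Since $e=K_se/\nu$ lies in the range of $W^{1/2}$, there is a ray of alternatives with $m=te$, $t>0$. Write $X=te+\eta$, where the law of $\eta$ does not depend on $t$. For each fixed $\eta$, as $t\to\infty$,

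$$t^2/S_b\to1,\qquad F\to a-2\kappa+4\nu.$$

Moreover $|F|\le a+2\kappa+4\|K\|$, and $t^2/S_b\le2+2|\eta|^2/b$ as in (4). By dominated convergence,

$$t^2\big(R(w_{a,b})-R(0)\big)\to a(a-2\kappa+4\nu). \tag{6}$$

This limit is positive when $a>2\kappa-4\nu$.

(b) On the same ray, the same domination gives $t^2J\to1$. For large $t$, $R(0)-R(v^*)=\kappa^2/(t^2+\tau)$. Combining this with (6) at $a=\kappa$ and $b=\bar\tau$ gives $t^2\big(R(w)-R(v^*)\big)\to4\kappa\nu$. □

## B THE REMAINING CLAUSES OF THEOREM S3

The source's appendix version records further facts. They follow from the above, and we list them under its letters.

**(a) Exact risk.** This is (5) with $a=\kappa$ and $b=\bar\tau$. The source's $U^\top(AB)_sU$, with $U=V_\Delta^{-1/2}G$, equals $X^\top KX$.

**(c) The intermediate bound.** If the step $X^\top KX\le\nu T$ is omitted in Appendix A.2, the oracle remainder becomes $4\kappa\,\mathbb E[\mathbf 1\{T>\bar\tau\}X^\top KX/T^2]$. This is the first bound in the source's (25).

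**(d) The step.** Section 2 gives $\hat\lambda\to_d1-w$. This limit is nondegenerate because $T$ has support $[0,\infty)$. We have $\mathbb E[T-\tau]=|m|^2$. As $|m|\to\infty$, $T=|m|^2+O_p(|m|)$, so $(T-\tau)_+/|m|^2\to_p1$. The unconstrained oracle step is $\lambda^*=1-\kappa/\mathbb ET$, and (4) gives

$$\mathbb E\,|(1-w)-\lambda^*|\le5\kappa/|m|^2,$$

which implies the stated rate $O_p(|\mu|^{-1})$. Under a fixed alternative, where $\hat\Delta\to_p\Delta^*$ with $W\Delta^*\ne0$, the statistic diverges and both steps tend to one.

**(e) The null.** Expanding the two risks gives

$$R(w)-R(1)=\mathbb E\big[2(1-w)X^\top Y-(1-w^2)T\big].$$

At $\delta=0$, conditioning on $G$ replaces $X^\top Y$ by $G^\top WCV_\Delta^{-1}G=U^\top A_sU$, which gives the source's formula. In the Hausman case this quadratic form is $T$, and the difference becomes $\mathbb E[(1-w)^2T]=\mathbb E[(T-\tau)_+^2/T]$.

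**(f) The clip at two.** The unclipped step $1-\kappa/\max(T,\tau)$ exceeds one only if $\kappa<0$. For $\kappa>0$, raising the upper clip therefore leaves the rule unchanged.
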